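# The Price of Unknown Long-Run Variances in Sparse Covariance Recovery for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-run variance thresholding recovers the support of a covariance matrix when every nonzero entry exceeds a multiple of $\sqrt{\theta_{ij}\log p/n}$, where $\theta_{ij}$ is the long-run variance of that entry. We determine how large this multiple must be, for any estimator, when the mixing time $m$ grows with the sample size. Let $\kappa=m\log p/n$ and $n^\xi\le p\le e^{o(n)}$. For centered Gaussian strongly mixing series that satisfy a non-cancellation condition on $\theta_{ij}$, a bounded multiple suffices if and only if $\kappa$ is bounded. If $\kappa\to\infty$ with $\kappa\le(\log m)^2/32$ and $\kappa\log\kappa=o(\log p)$, the smallest possible multiple is $\exp\{(1+o(1))\sqrt{8\kappa}\}$, although $O(\sqrt\kappa)$ suffices when the $\theta_{ij}$ are known. The lower bound comes from a slow component that the sample fails to reveal. A thresholding rule that is given $m$ attains it. Without joint Gaussianity, every fixed multiple already fails at a dependence range of order $\sqrt{n/\log p}$.

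## 1 Introduction

Deciding which entries of a large covariance matrix vanish is a basic task in finance, genomics and network analysis. For independent data, Bickel and Levina (2008) threshold all sample covariances at one level, while Cai and Liu (2011) give each entry its own estimated level. The second method charges an entry only for its own noise. A stable entry can be detected however noisy the other entries are.

For time series, error bounds for sample covariances and their regularized versions were obtained by Chen, Xu and Wu (2013), Basu and Michailidis (2015), Shu and Nan (2019) and Xu et al. (2026). These bounds are stated through a measure of dependence for the whole panel. Zhang and Gao (2026) use instead the long-run variance $\theta_{ij}$ of each entry. They prove support recovery when all nonzero entries satisfy

$$|\sigma_{ij}|\ge\Lambda s_{ij},\qquad s_{ij}=\sqrt{\theta_{ij}\log p/n},\tag{1}$$

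for a large constant $\Lambda$. Their mixing constants and their bounds on $\theta_{ij}$ are fixed. They require $\log p=o(n/b_n^2)$ for the bandwidth $b_n$ and, in the best case, $\log p=o(n^{1/5})$. They also show that the two rules for independent data fail when weakly correlated white noises are observed alongside sufficiently persistent series. This raises two questions.

- How persistent can the series be before every method fails under (1) with a fixed $\Lambda$?
- Beyond that point, how large must $\Lambda$ be, and how much of the cost comes from not knowing $\theta_{ij}$?

We answer both for Gaussian series, in the ranges given below. The obstruction is that a zero covariance can be the sum of a positive part carried by fast components and a negative part carried by a slow one. Among many such pairs, the slow component of some pair may stay small throughout the sample. That pair then appears to have both a nonzero covariance and a small long-run variance.

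Narrow spectral peaks are a known obstacle to long-run variance estimation and to robust testing in fixed dimension; see Pötscher (2002), Müller (2007) and Preinerstorfer and Pötscher (2016). Support recovery calls for the exact exponential order of the probability that a peak goes unnoticed. The lower bound of Hannak, Jung and Goertz (2014) for selecting time series graphs does not involve the range of dependence. Small-deviation and persistence probabilities of stationary Gaussian processes have been studied by Aurzada et al. (2008), by Weber (2011) through Szegő's theory, and by Krishna and Krishnapur (2016) through Remez-type inequalities. We need a small-deviation bound that has the sharp constant and is uniform over a mixing class. To our knowledge it is new.

The paper makes three contributions, all for $n^\xi\le p\le e^{o(n)}$. Let $m$ be the mixing time and $\kappa=m\log p/n$.

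First, for centered Gaussian series under a non-cancellation condition, a bounded $\Lambda$ is possible exactly when $\kappa=O(1)$. When $\kappa\to\infty$ with $\kappa\le(\log m)^2/32$ and $\kappa\log\kappa=o(\log p)$, the optimal $\Lambda$ is $\exp\{(1+o(1))\sqrt{8\kappa}\}$. Known long-run variances reduce it to $O(\sqrt\kappa)$.

Second, suppose that in the same model the correlated coordinates are standard white noises, with covariances at least $a$ in size. We show that the critical dimension is given by $\log p\sim n\log^2(ma)/(8m)$. Here $a\le1/2$ is at least a large multiple of $\sqrt{\log p/n}$, and $1\le\kappa\log(e\kappa)=o(\log p)$.

Third, when only the individual coordinates are Gaussian, every fixed $\Lambda$ fails once $m^2\log p/n$ is a large enough constant.

Section 2 gives the setting and an estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Section 5. For a $2\pi$-periodic function, $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g$, and $*$ is convolution for this normalized measure. The $n\times n$ Toeplitz matrix with symbol $g$ is $\mathbf T_n(g)$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\asymp$ means equality up to constant factors.

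## 2 Methodology

### 2.1 Setting and Method

We observe $\boldsymbol y_1,\dots,\boldsymbol y_n$ from a stationary $p$-dimensional series with known mean zero and covariance matrix $\boldsymbol\Sigma_y=(\sigma_{ij})$. Its strong mixing coefficient $\alpha_p(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times $t\le0$ and $B$ by times $t\ge k$. The series is $m$-dependent if $\alpha_p(m+1)=0$. Put

$$\Gamma_i(k)=E\,y_{i0}y_{ik},\qquad f_i(\omega)=\sum_k\Gamma_i(k)e^{-\mathrm ik\omega},\qquad M_i=\max_\omega f_i(\omega),$$

$$\hat\sigma_{ij}=\frac1n\sum_{t=1}^ny_{it}y_{jt},\qquad\theta_{ij}=\sum_k\operatorname{Cov}(y_{i0}y_{j0},y_{ik}y_{jk}).$$

The target is $\Psi=\{(i,j):i\ne j,\ \sigma_{ij}\neq0\}$. A class of laws, indexed by $n$, is *recoverable* if some estimator satisfies $\inf_{\mathbb P}\mathbb P(\widehat\Psi=\Psi)\to1$. It is *unrecoverable* if every estimator satisfies $\inf_{\mathbb P}\mathbb P(\widehat\Psi=\Psi)\to0$. The estimator may depend on the class.

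### 2.2 Estimation

The following rule will show that our Gaussian lower bound cannot be improved. Let $m$ be a known bound on the mixing time, in the sense of Assumption 1 below. Fix $\eta\in(0,1)$ and set

$$\kappa=\frac{m\log p}n,\qquad\epsilon=\frac\eta{10},\qquad b=\lceil\epsilon m\rceil,\qquad H=\exp\{(1+\eta)\sqrt{8\kappa}\}.$$

With $\hat\Gamma_i(k)=n^{-1}\sum_{t=1}^{n-|k|}y_{it}y_{i,t+|k|}$, define

$$\hat g_i(\omega)=\sum_{|k|<b}\Big(1-\frac{|k|}b\Big)^2\hat\Gamma_i(k)e^{-\mathrm ik\omega},\qquad\hat M_i=\max_\omega\hat g_i(\omega),\qquad\hat\theta_{ij}=\langle\hat g_i\hat g_j\rangle.$$

Thus $\hat\theta_{ij}$ is a plug-in version of the variance formula of Bartlett (1935). Let $\hat s_{ij}=(\hat\theta_{ij}\log p/n)^{1/2}$ and $\hat\mu_{ij}=(\hat M_i\hat M_j)^{1/2}/m$. For a constant $\delta$, the estimator is

$$\widehat\Psi=\{(i,j):i\ne j,\ |\hat\sigma_{ij}|>\lambda_{ij}\},\qquad\lambda_{ij}=\delta\{\hat s_{ij}+H\min(\hat s_{ij},\hat\mu_{ij})\}.\tag{2}$$

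The second term allows for an unseen spectral peak. It plays the role of the range term in the empirical Bernstein inequality of Maurer and Pontil (2009).

## 3 Theoretical Properties

Throughout, $n\to\infty$, $\log p=o(n)$, and $p\ge n^\xi$ for a fixed $\xi>0$. The positive integer $m$ may depend on $n$. The constants $\gamma\in(0,1]$, $R\ge1$ and $\eta\in(0,1)$ are fixed.

### 3.1 Asymptotic lower and upper bounds

**Assumption 1.** $\alpha_p(k)\le4^{-(k/m)^\gamma}$ for all $k\ge1$.

This is the mixing condition of Zhang and Gao, with their constant $K_3$ written as $m^{-\gamma}\log4$. Since $\alpha_p\le1/4$ always, it places no restriction on lags up to $m$. Every $m$-dependent series satisfies it.

**Assumption 2.** The series is Gaussian, all $\sigma_{ii}$ are positive, and $\sum_k|\Gamma_i(k)\Gamma_j(k)|\le R\,\theta_{ij}$ for $i\ne j$.

The last requirement is the non-cancellation condition. It is a scale-free substitute for a lower bound on $\theta_{ij}$. For Gaussian series it follows, with some $R$, from the assumptions of Zhang and Gao. Let $\mathcal G_m$ be the class of laws satisfying Assumptions 1 and 2. It imposes no upper bound on the long-run variances.

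**Theorem 1.** *Let $m=o(n)$, $0<a\le1/2$ and $1\le M\le\sqrt m$, with $ma/M\to\infty$. Suppose that*

$$\log p\ge(1+\eta)\frac n{8m}\log^2\frac{ma}M.\tag{3}$$

*Then $\mathcal G_m$ contains an unrecoverable family of $m$-dependent laws. Under each of them the eigenvalues of $\boldsymbol\Sigma_y$ lie in $[1/2,3/2]$, and exactly one pair $i<j$ is correlated. For this pair,*

$$\sigma_{ij}=a,\qquad\sigma_{ii}=\sigma_{jj}=1,\qquad M_i=M_j\le M,\qquad1\le\theta_{ij}\le C_\eta .$$

**Remark 1.** On this family, no estimator of $\boldsymbol\Sigma_y$ can keep all off-diagonal errors below $a/2$ with probability uniformly bounded away from zero. Otherwise thresholding it at $a/2$ would contradict the theorem.

For the upper bound we assume

$$\kappa\ge1,\qquad\kappa\log(e\kappa)=o(\log p).\tag{4}$$

The first condition can be arranged by increasing $m$. The second is slightly stronger than $m=o(n)$. Put $\mu_{ij}=(M_iM_j)^{1/2}/m$.

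**Theorem 2.** *Assume (4). There are constants $\delta_0$ and $C$, depending only on $\xi,\gamma,R,\eta$, such that for $\delta\ge\delta_0$,*

$$|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda_{ij}\le C\delta\{s_{ij}+\kappa H\min(s_{ij},\mu_{ij})\}\quad\text{for all }i\ne j\tag{5}$$

*with probability tending to one uniformly over $\mathcal G_m$. Hence (2) recovers $\Psi$ if every nonzero $|\sigma_{ij}|$ exceeds twice the right side of (5).*

### 3.2 Support recovery

Let $\mathcal G_m(\Lambda)$ consist of the laws in $\mathcal G_m$ for which (1) holds on $\Psi$.

**Theorem 3.**

*(i) The class $\mathcal G_m(\Lambda)$ is recoverable for some constant $\Lambda$ if and only if $m\log p=O(n)$.*

*(ii) Assume (4), $\kappa\to\infty$ and $\kappa\le(\log m)^2/32$. Then $\mathcal G_m(\Lambda)$ is recoverable for $\Lambda=\exp\{(1+\eta)\sqrt{8\kappa}\}$ and unrecoverable for $\Lambda=\exp\{(1-\eta)\sqrt{8\kappa}\}$.*

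*(iii) Assume (4). For a large constant $C$, thresholding $\hat\sigma_{ij}$ at the oracle level $C\sqrt\kappa\,s_{ij}$ recovers $\Psi$ with probability tending to one uniformly over $\mathcal G_m(3C\sqrt\kappa)$.*

The exponential cost in (ii) is therefore due to ignorance of the long-run variances. It does not depend on $\gamma$, and the $m$-dependent laws alone produce it.

For fixed mixing constants and centered Gaussian data, (i) extends the range for support recovery from $\log p=o(n^{1/5})$ to $\log p=o(n)$. None of our results contradicts Theorem 2 of Zhang and Gao, in which the mixing constants are fixed.

### 3.3 Comparison with earlier thresholding results

The counterexamples of Zhang and Gao place covariances of size $c_a\sqrt{\log p/n}$ between white noises, and they defeat two particular rules. We now find when signals of this kind defeat all rules. Let $\mathcal W_m(a)$ consist of the laws in $\mathcal G_m$ such that $|\sigma_{ij}|\ge a$ and $f_i=f_j\equiv1$ for all $(i,j)\in\Psi$.

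**Theorem 4.** *Assume (4), and let $c_0\sqrt{\log p/n}\le a\le1/2$ for a sufficiently large constant $c_0=c_0(\xi,\gamma,R,\eta)$. Then $\mathcal W_m(a)$ is*

$$\text{recoverable if }\ \log p\le(1-\eta)\frac{n\log^2(ma)}{8m},\qquad\text{unrecoverable if }\ \log p\ge(1+\eta)\frac{n\log^2(ma)}{8m}.$$

**Remark 2.** Take $a=c_a\sqrt{\log p/n}$ with a fixed $c_a\ge c_0$, and let $\log p\ge\log^3n$. The critical mixing time is then

$$m\sim\frac{n\log^2(n/\log p)}{32\log p},$$

whatever the value of $c_a$. These signals remain recoverable for a squared logarithmic factor beyond the point where the effective sample size $n/m$ falls to $\log p$.

Joint Gaussianity is essential for such long mixing times.

**Theorem 5.** *Fix $c_a>0$ and let $m=\lceil4c_a\sqrt{n/\log p}\,\rceil$. There is an unrecoverable family of stationary $m$-dependent laws with the following properties. Every coordinate is an i.i.d. $N(0,1)$ sequence, and $1\le\theta_{ij}\le4+8c_a^2$ for all $i,j$. Exactly one pair is correlated, and for this pair $\sigma_{ij}=c_a\sqrt{\log p/n}$ and $\theta_{ij}\le3$.*

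This limits how far the condition $\log p=o(n/b_n^2)$ can be relaxed under tail assumptions alone. Suppose a guarantee is to cover dependence ranges as long as the bandwidth, with a multiplier $\Lambda$ that does not depend on $\max_{ij}\theta_{ij}$. Then $b_n^2\log p/n$ must stay bounded, whichever estimator is used.

## 4 Conclusion

In the Gaussian model studied here, adaptation to long-run variances costs only a constant factor as long as $m\log p=O(n)$. Past that point, in the range of Theorem 3, the logarithm of the cost is asymptotic to $\sqrt{8m\log p/n}$.

Three questions remain. We have not determined the cost when $m$ is comparable to or larger than $n$. We have no upper bound to match Theorem 5. Finally, our examples use pairs that are uncorrelated but dependent, so the cost may be smaller in models where uncorrelated coordinates are independent.

## 5 Appendix: Proofs

The positive constants $c,C$ depend only on the fixed parameters, $n$ is large, and $\epsilon=\eta/10$. The Fejér and Poisson kernels are

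$$W_q(\omega)=\frac1q\Big|\sum_{t=1}^qe^{\mathrm it\omega}\Big|^2,\qquad P_y(\omega)=\sum_ke^{-y|k|}e^{\mathrm ik\omega}=\sum_l\frac{2y}{y^2+(\omega+2\pi l)^2}.$$

**Lemma 1.** *Let $\mathbb Q_0$ and $\mathbb Q_1$ be laws of centered stationary bivariate series whose two coordinates have zero and nonzero covariance, respectively. Suppose $\mathbb Q_1\le e^\Delta\mathbb Q_0$ as measures on the first $n$ observations. For $1\le l\le\lfloor p/2\rfloor$, let $\mathbb P_l$ consist of $\lfloor p/2\rfloor$ independent pairs, where pair $l$ follows $\mathbb Q_1$ and the others follow $\mathbb Q_0$. If $p$ is odd, add an independent standard Gaussian white noise. Then every estimator satisfies*

$$\min_l\mathbb P_l(\widehat\Psi=\Psi)\le e^\Delta/\lfloor p/2\rfloor.$$

**Proof.** Let all pairs follow $\mathbb Q_0$ under $\mathbb P_0$. Then $\mathbb P_l\le e^\Delta\mathbb P_0$. The supports $\Psi_l$ are distinct, so $\sum_l\mathbb P_l(\widehat\Psi=\Psi_l)\le e^\Delta\sum_l\mathbb P_0(\widehat\Psi=\Psi_l)\le e^\Delta$. ∎

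The slow component is a damped version of the Chebyshev window of Dolph (1946). The positivity of the coefficients of that window is known; see Rivin (2005).

**Lemma 2.** *Let $m=o(n)$, $L\to\infty$ and $L=o(m)$. Put $q=\lfloor\epsilon m\rfloor$, $d=m-2q$, $w=L/d$ and $x_0=1/\cos(w/2)$. With $T_d$ the Chebyshev polynomial, let*

$$h(\omega)=T_d\{x_0\cos(\omega/2)\}^2\,W_q(\omega)/q.$$

*Then $h$ is an even nonnegative trigonometric polynomial of degree less than $d+q$, with nonnegative coefficients. Moreover, $h\ge e^{(1-o(1))L}$ on $|\omega|\le1/m$, and for $N=n+m$,*

$$\frac12\sum_{k=1}^N\log\{1+h(2\pi k/N)\}\le(1+o(1))\frac{nL^2}{8d}.\tag{6}$$

**Proof.** The degree bound holds because $T_d^2$ is an even polynomial of degree $2d$. Let $S$ be the $2\times2$ matrix with diagonal entries $x_0$ and off-diagonal entries $(x_0^2-1)^{1/2}$. The matrix $\operatorname{diag}(e^{\mathrm i\omega/2},e^{-\mathrm i\omega/2})S$ has determinant $1$ and trace $2x$, where $x=x_0\cos(\omega/2)$. Its $d$th power therefore has trace $2T_d(x)$. This shows that the coefficients are nonnegative.

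Uniformly on $|\omega|\le1/m$, we have $x=1+(1+o(1))w^2/8$. Hence $T_d(x)=\cosh\{(1+o(1))L/2\}$ there, and also $W_q/q\ge1/2$.

For $w\le|\omega|\le\pi$ we have $|T_d(x)|\le1$. For $|\omega|<w$,

$$\log T_d(x)^2\le2d\sqrt{x^2-1}\le x_0d\sqrt{w^2-\omega^2},$$

because $x^2-1=x_0^2\sin\frac{w-\omega}2\sin\frac{w+\omega}2$. Now use $\log(1+h)\le\log_+T_d(x)^2+W_q/q$, and compare the sum of the semicircle function with its integral. Twice the left side of (6) is at most

$$x_0d\Big(\frac{Nw^2}4+w\Big)+\frac Nq=(1+o(1))\frac{nL^2}{4d}.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 2 with $L=(1+\epsilon)\log(ma/M)$, and put

$$f_0=\frac{1+(M-1)W_q/q}{1+(M-1)/q}.$$

Then $\langle f_0\rangle=1$, $0<f_0\le M$ and $1\le\langle f_0^2\rangle\le1+M^2/q\le C$. Also $f_0\ge M/4$ on $|\omega|\le1/m$. Consequently,

$$\langle f_0h\rangle\ge c(M/m)e^{(1-o(1))L}\ge4a.$$

We may thus choose $\beta\in(0,1]$ with $(1-a)\beta\langle f_0h\rangle=2a$.

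Consider the pair $(X_t+Y_t,\,X_t-Y_t)/\sqrt2$, where $X$ and $Y$ are independent centered Gaussian series. Let $X$ have spectral density $(1+a)f_0$, and let $Y$ have spectral density

$$(1-a)f_0\ \text{ under }\mathbb Q_1,\qquad(1-a)f_0(1+\beta h)\ \text{ under }\mathbb Q_0.\tag{7}$$

These densities have degree at most $m$, so both laws are $m$-dependent. Under $\mathbb Q_0$ the pair has covariance zero and variances $1+a$. Under $\mathbb Q_1$ it has covariance $a$, marginal spectral densities $f_0$, and long-run variance $(1+a^2)\langle f_0^2\rangle$.

For the laws of Lemma 1, all autocovariances are nonnegative and all cross-covariances are even in the lag. The Gaussian fourth-moment formula gives

$$\theta_{ij}=\sum_k\Gamma_i(k)\Gamma_j(k)+\sum_k(E\,y_{i0}y_{jk})^2.$$

Assumption 2 therefore holds with $R=1$.

It remains to bound $\Delta$. Under either law, $(Y_1,\dots,Y_n)$ is a marginal of a Gaussian vector in $\mathbb R^N$ with circulant covariance matrix. The eigenvalues of this matrix are the values of (7) at $2\pi k/N$. In the common eigenbasis, the ratio of the two densities is at most $\prod_k\{1+h(2\pi k/N)\}^{1/2}$. This domination passes to marginals. By (6) and (3), we may take

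$$\Delta\le(1+o(1))\frac{(1+\epsilon)^2}{(1-2\epsilon)(1+\eta)}\log p\le\frac{1+6\epsilon+o(1)}{1+10\epsilon}\log p.$$

Lemma 1 completes the proof. ∎

We turn to the upper bound. For a scalar stationary sequence, let $\rho(k)$ be the largest correlation between linear combinations of its values at times $t\le0$ and at times $t\ge k$. Allowing complex coefficients does not change it. Two centered jointly Gaussian variables with correlation $\rho$ are both positive with probability $1/4+\arcsin(\rho)/(2\pi)$. As in Kolmogorov and Rozanov (1960), each coordinate of a law in $\mathcal G_m$ therefore satisfies

$$\rho(k)\le\sin\{2\pi\alpha_p(k)\}.\tag{8}$$

We use two standard inequalities for a standard normal vector $Z$. By Gaussian concentration, a nonnegative $\ell$-Lipschitz function of $Z$ differs from its root mean square by more than $x$ with probability at most $Ce^{-cx^2/\ell^2}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $|Z'BZ-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|_2x)$ with probability at least $1-2e^{-x}$.

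Write

$$P=P_{1/m},\qquad\tau=P/m,\qquad K(\omega)=\sum_{|k|<b}(1-|k|/b)^2e^{\mathrm ik\omega},\qquad K_\nu=\tfrac12\{K(\cdot-\nu)+K(\cdot+\nu)\},$$

$$g_i=E\hat g_i=K*W_n*f_i,\qquad\vartheta_{ij}=\langle g_ig_j\rangle,\qquad t_{ij}=\sqrt{\vartheta_{ij}\log p/n}.$$

For $\boldsymbol x=(y_{i1},\dots,y_{in})'$ we have $n\hat g_i(\nu)=\boldsymbol x'\mathbf T_n(K_\nu)\boldsymbol x$. Parseval's identity and Assumption 2 give $t_{ij}\le\sqrt R\,s_{ij}$.

**Lemma 3.** *Assume (4). Uniformly over $\mathcal G_m$, we have $K\asymp P$, $g_i\asymp P*f_i$ and $cf_i\le g_i\le M_i$. If $g$ is $g_i$, $\hat g_i$, or $P*\varphi$ with $\varphi\ge0$, then*

$$g(\omega+x)\ge c\,\tau(x)g(\omega).\tag{9}$$

*With probability tending to one, for all $i\ne j$,*

$$|\hat\sigma_{ij}-\sigma_{ij}|\le C\min\{\sqrt\kappa\,t_{ij},\ t_{ij}+\kappa\mu_{ij}\},\tag{10}$$

$$\hat g_i\le C\kappa g_i,\qquad t_{ij}\le C(\hat s_{ij}+\kappa\mu_{ij}),\qquad\hat s_{ij}\le C(t_{ij}+\kappa^{3/2}\mu_{ij}).\tag{11}$$

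**Proof.** *Kernel bounds.* The Fourier transform of $(1-|t|)_+^2$ is $4(x-\sin x)/x^3\asymp(1+x^2)^{-1}$. Poisson summation gives $K\asymp P_{1/b}\asymp P$.

On $[-\pi,\pi]$ we have $\tau(x)\asymp(1+m^2x^2)^{-1}$, so $P(\omega+x)\ge c\tau(x)P(\omega)$. This proves (9), since $\hat g_i$ is the convolution of $K$ with the periodogram.

Next, $P*P=P_{2/m}\asymp P$. Also $W_n*P\asymp P$: the upper bound follows from $W_n\le CP_{1/n}$, and the lower bound from the mass of $W_n$ on $|x|\le1/n$. Hence $g_i\asymp P*f_i$. Since $\langle K*W_n\rangle=1$, we have $g_i\le M_i$.

Split $\sum_{t=1}^{Jm}y_{it}e^{\mathrm it\omega}$ into $J$ blocks of length $m$. By (8), blocks whose indices differ by $k\ge1$ have correlation at most $2\pi4^{-(k-1)^\gamma}$. Thus $W_{Jm}*f_i\le CW_m*f_i\le CP*f_i$. The function $f_i$ is continuous, so letting $J\to\infty$ gives $f_i\le Cg_i$.

*Matrix bounds.* Let $\varphi$ be $f_j$ or $K_\nu$, so that $\varphi\le CP*\varphi$. Put $A=\mathbf T_n(\varphi)^{1/2}\mathbf T_n(f_i)^{1/2}$ and $V=\langle(P*\varphi)g_i\rangle$. We claim that

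$$\|A\|_F^2\le CnV,\qquad\|A\|_2^2\le CmV.\tag{12}$$

The first bound follows from $\|A\|_F^2=n\langle\varphi\,(W_n*f_i)\rangle$. For the second, polar decomposition shows that $\|A\|_2$ is the norm of the operator on $L^2$ of the circle with kernel

$$\varphi(\omega)^{1/2}\sum_{t=1}^ne^{\mathrm it(\omega-\omega')}f_i(\omega')^{1/2}.$$

The middle factor is the kernel of an orthogonal projection. Cut the circle into $m$ equal arcs. By (9), a block between equal or adjacent arcs has squared norm at most $C\max\{(P*\varphi)g_i\}\le CmV$. These blocks form three block diagonals, so their sum obeys the same bound. On the other blocks, $nW_n(\omega-\omega')\le CmP(\omega-\omega')$. Their total squared Hilbert–Schmidt norm is thus at most $Cm\langle\varphi\,(P*f_i)\rangle\le CmV$. This proves (12).

*Proof of (10).* The statistic $n\hat\sigma_{ij}$ has the form $Z'BZ$, where $B$ has the nonzero singular values of $A$ with $\varphi=f_j$. In this case $V\asymp\vartheta_{ij}$, and also $\|A\|_2^2\le M_iM_j$. The Hanson–Wright inequality with $x=3\log p$ gives (10).

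*Proof of (11).* For $\varphi=K_\nu$ we have $V\asymp g_i(\nu)$, and $\hat g_i(\nu)^{1/2}$ is distributed as $|AZ|/\sqrt n$. Therefore, at each frequency,

$$\mathbb P\big(|\hat g_i^{1/2}-g_i^{1/2}|>xg_i^{1/2}\big)\le Ce^{-cx^2n/m}.\tag{13}$$

Take $x=C\sqrt\kappa$ and a union bound over all $i$ and $m$ equally spaced frequencies. Since $pm\le p^{1+1/\xi}$, this and (9) give the first bound in (11).

Put $d_i=(|\hat g_i^{1/2}-g_i^{1/2}|-g_i^{1/2}/2)_+$ and $\Phi_{ij}=\langle g_jd_i^2\rangle^{1/2}$. By (13), $E\Phi_{ij}^2\le Ce^{-cn/m}\vartheta_{ij}$. Each $\hat g_i(\nu)^{1/2}$ is a seminorm of $\boldsymbol x$, and $\langle\hat g_i\rangle=|\boldsymbol x|^2/n$. Writing $\boldsymbol x=\mathbf T_n(f_i)^{1/2}Z$, we see that $\Phi_{ij}$ is $(M_iM_j/n)^{1/2}$-Lipschitz in $Z$. With probability tending to one, all pairs thus satisfy

$$\Phi_{ij}^2\frac{\log p}n\le Ce^{-cn/m}t_{ij}^2+C\kappa^2\mu_{ij}^2.$$

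Where $\hat g_i<g_i/16$, we have $d_i^2\ge g_i/16$. Everywhere, $\hat g_i\le5g_i+2d_i^2$. Using also $\hat g_j\le C\kappa g_j$, we obtain

$$\vartheta_{ij}\le256\,\hat\theta_{ij}+16(\Phi_{ij}^2+\Phi_{ji}^2),\qquad\hat\theta_{ij}\le25\,\vartheta_{ij}+10\Phi_{ji}^2+C\kappa\Phi_{ij}^2.$$

By (4), $\kappa e^{-cn/m}\to0$. The last two bounds in (11) follow. ∎

The next lemma shows that, to first order in the exponent, no mixing Gaussian component hides more easily than the one in Lemma 2. Its first step follows the method of Helson and Sarason (1967).

**Lemma 4.** *Fix $r,\epsilon\in(0,1)$. There is $L_0=L_0(r,\epsilon)$ such that the following holds for $L\ge L_0$ and integers $D\ge L^2$, $N\ge1$. Let $\zeta_t$ be a centered stationary Gaussian sequence with variance one, continuous spectral density $f$, and $\rho(D+1)\le r$. Then*

$$\mathbb P\Big(\frac1N\sum_{t=1}^N\zeta_t^2\le e^{-L}\Big)\le\exp\Big\{-(1-\epsilon)J\frac{NL^2}{8D}\Big\}\tag{14}$$

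*with $J=1$. If $P_{1/D}*f\le D/L^7$ at both $0$ and $\pi$, then (14) holds with $J=2$.*

**Proof.** Put $\lambda=e^L/D$ and $\mathcal E=\langle\log(1+\lambda f)\rangle$. A Toeplitz determinant is a product of finite-past prediction variances. By the Szegő–Kolmogorov formula, each factor of $\det\mathbf T_N(1+\lambda f)$ is at least $e^{\mathcal E}$. Markov's inequality for $\exp(-\lambda\sum\zeta_t^2/2)$ then bounds the left side of (14) by $\exp\{N/(2D)-N\mathcal E/2\}$. It suffices to prove that

$$\mathcal E\ge(1-o(1))J\frac{L^2}{4D}\qquad(L\to\infty),\tag{15}$$

uniformly in $f$ and $D$. Put $y=1/D$, $w=L/D$ and $v=P_y*\log(1+\lambda f)$. The function $v$ is even and nonnegative, and $\langle v\rangle=\mathcal E$.

*Step 1: an analytic approximation of $f$.* Since $r<1$, the sequence is not deterministic. Hence $f=|O|^2$ for an outer function $O$ in the Hardy space $\mathcal H^2$. Write $z=e^{\mathrm i\omega}$. For polynomials $\phi,\psi$, the bound on $\rho(D+1)$ gives

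$$|\langle z^{D+1}\phi\psi f\rangle|\le r\langle|\phi O|^2\rangle^{1/2}\langle|\psi O|^2\rangle^{1/2}.$$

Nehari's (1957) theorem states that the distance from a bounded function $\Theta$ to $\mathcal H^\infty$ is attained and equals $\sup|\langle z\Theta\phi\psi\rangle|$, over $\phi,\psi$ in the unit ball of $\mathcal H^2$. Polynomial multiples of $O$ are dense in $\mathcal H^2$. So some $h_0\in\mathcal H^\infty$ satisfies $|z^D\bar O/O-h_0|\le r$. The function $G=z^{-D}h_0O^2$ then has

$$|G-f|\le rf,\qquad z^DG\in\mathcal H^1.\tag{16}$$

*Step 2: a bound on the peaks of $v$.* Define

$$k(x)=\frac1{\pi w}\Big\{1-\sqrt{(1-w^2/x^2)_+}\Big\}\le\frac1{\pi w}\min(1,w^2/x^2).$$

We claim that for every $\omega_0$,

$$v(\omega_0)\le\int_{\mathbb R}k(x)v(\omega_0+x)\,dx+\frac L2+\log L+C.\tag{17}$$

In the upper half-plane let $\chi(s)=(\pi w)^{-1}(1-\sqrt{s^2-w^2}/s)$, with the root asymptotic to $s$ at infinity. This function is $O(|s|^{-2})$ at infinity and has residue $-\mathrm i/\pi$ at zero. On the real line its real part is $k$ and its imaginary part is $-\sqrt{(w^2-x^2)_+}/(\pi wx)$. If $U$ is bounded and analytic on the closed upper half-plane, Cauchy's theorem gives $\mathrm{p.v.}\int_{\mathbb R}U\chi=U(0)$. Taking real parts,

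$$\operatorname{Re}U(0)=\int_{\mathbb R}k\operatorname{Re}U+\int_0^w\frac{\sqrt{w^2-x^2}}{\pi wx}\{\operatorname{Im}U(x)-\operatorname{Im}U(-x)\}\,dx.\tag{18}$$

In particular, $\int k=1$.

Let $Q=1+\lambda G$. By (16), $\operatorname{Re}Q\ge1$, and $\log|Q|$ differs from $\log(1+\lambda f)$ by at most $C$. It is enough to prove (17) for $P_y*\log|Q|$. We may also assume that $G$ is a trigonometric polynomial. Indeed, its Fejér means have nonnegative real part and no frequency below $-D$, and the corresponding $\log|Q|$ converge in $L^1$.

Now factor $z^DQ=Be^{U_0}$, where $B$ is a finite Blaschke product and $U_0$ is analytic on the closed unit disc. On the circle,

$$\operatorname{Re}U_0=\log|Q|,\qquad\operatorname{Im}U_0=D\omega+\arg Q-\arg B.$$

Here $\arg B$ is nondecreasing and $|\arg Q|<\pi/2$. Put $U(s)=U_0(e^{\mathrm i(\omega_0+s)-y})$. Then $\operatorname{Re}U(x)=P_y*\log|Q|(\omega_0+x)$, and

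$$(\operatorname{Im}U)'(x)\le D+(P_y*\arg Q)'(\omega_0+x).$$

The function $P_y*\arg Q$ is bounded by $\pi/2$. Its derivative is bounded by $D$, because $\langle|P_y'|\rangle\le2/(\pi y)$. Hence, for $x>0$,

$$\operatorname{Im}U(x)-\operatorname{Im}U(-x)\le2Dx+\min(\pi,2Dx).$$

In (18), the first term contributes $Dw/2=L/2$ and the second at most $1+\log L$. This proves (17).

*Step 3: locating a peak.* Let $F=\exp(P_y*\log f)$. Jensen's inequality gives $F\le P_y*f$ and $v\ge\log(1+\lambda F)$. By (16), the $D$th Taylor coefficient of $z^DG$ has modulus at least $1-r$. By subharmonicity, the analytic extension of $z^DG$ is bounded by $2F(\omega)$ at $e^{-y+\mathrm i\omega}$. Cauchy's formula therefore gives $\langle F\rangle\ge(1-r)/(2e)$.

If $\max F\le D/L^2$, concavity of the logarithm yields

$$\mathcal E\ge\langle F\rangle\frac{L^2}D\log(1+e^L/L^2),$$

which implies (15) for both values of $J$. Otherwise choose $\omega_0$ with $F(\omega_0)>D/L^2$. Then $v(\pm\omega_0)\ge L-2\log L$.

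The translates of $k$ by a $2Lw$-separated set sum to at most $(1+CL^{-2})/(\pi w)$. Since $Lw\le1$, the set $\omega_0+2\pi\mathbb Z$ is so separated.

Under the additional hypothesis, (9) with $D$ in place of $m$ shows that $F\le CL^4D/L^7<D/L^2$ within distance $Lw$ of $\pi\mathbb Z$. Then the larger set $\pm\omega_0+2\pi\mathbb Z$ is also $2Lw$-separated.

Apply (17) at $\omega_0$ when $J=1$, and add (17) at $\omega_0$ and $-\omega_0$ when $J=2$. This gives

$$J(L-2\log L)\le\frac2w(1+CL^{-2})\mathcal E+J\Big(\frac L2+\log L+C\Big),$$

and (15) follows. ∎

**Lemma 5.** *Assume (4). Let $r=\sin(2\pi4^{-(1+\epsilon)^\gamma})$ and $L=\max\{L_0(r,\epsilon),(1+3\epsilon)\sqrt{8\kappa}\}$. With probability tending to one uniformly over $\mathcal G_m$, for all $i\ne j$,*

$$\mu_{ij}\le Ce^L\hat\mu_{ij},\qquad t_{ij}\le CL^{14}e^L\hat s_{ij}.$$

**Proof.** Fix $i$ and $\nu$. By the Fejér–Riesz theorem, $K_\nu=|\phi|^2$ for a real polynomial $\phi$ of degree at most $b-1$. Put $\zeta_t=\sum_l\phi_ly_{i,t-l}$. This sequence has spectral density $K_\nu f_i$ and variance $K*f_i(\nu)\asymp g_i(\nu)$. By Parseval's identity, $n\hat g_i(\nu)\ge\sum_{t=b}^n\zeta_t^2$.

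Let $D=\lfloor(1+2\epsilon)m\rfloor$. By (8), $\zeta$ has $\rho(D+1)\le r<1$. Also $L^2\le C\kappa=o(D)$. Call $\nu$ *regular* for $i$ if the standardized sequence satisfies the additional hypothesis of Lemma 4. We have $n-b+1\sim n$ and $(1-\epsilon)(1+3\epsilon)^2>(1+\epsilon)(1+2\epsilon)$. So Lemma 4 gives a constant $c_1>0$ such that

$$\mathbb P\{\hat g_i(\nu)<c_1e^{-L}g_i(\nu)\}\le\begin{cases}p^{-1-\epsilon}&\text{for every }\nu,\\p^{-2-2\epsilon}&\text{for regular }\nu.\end{cases}\tag{19}$$

With probability tending to one, the event in (19) fails for every $i$ at $0$, at $\pi$, and at a fixed maximizer of $g_i$. Assume this from now on. Since $f_i\le Cg_i$, we obtain $M_i\le Ce^L\hat M_i$, which is the first assertion.

Suppose $\nu$ is not regular for $i$. Then $P*(K_\nu f_i)(\nu_0)\ge cmL^{-7}g_i(\nu)$ for some $\nu_0\in\{0,\pi\}$. The triangle inequality on the circle gives $P(x)P(x')\le CP(x-x')\{P(x)+P(x')\}$. With $\tau_0=\tau(\nu-\nu_0)$, it follows that

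$$g_i(\nu)\le CL^7\tau_0\{g_i(\nu_0)+g_i(\nu)\}.$$

If $g_i(\nu)\le g_i(\nu_0)$, then $g_i(\nu)\le CL^7\tau_0g_i(\nu_0)$. Otherwise $\tau_0\ge cL^{-7}$, and (9) gives $g_i(\nu)\le Cg_i(\nu_0)/\tau_0\le CL^{14}\tau_0g_i(\nu_0)$. In either case, by (9) again,

$$\hat g_i(\nu)\ge c\tau_0\hat g_i(\nu_0)\ge cL^{-14}e^{-L}g_i(\nu).$$

Finally, let $B_i$ be the set of regular frequencies at which the event in (19) occurs. Then $E\langle g_ig_j1_{B_i\cup B_j}\rangle\le2p^{-2-2\epsilon}\vartheta_{ij}$. By Markov's inequality and a union bound, $\langle g_ig_j1_{B_i\cup B_j}\rangle\le\vartheta_{ij}/2$ for all pairs with probability tending to one. Integrating $\hat g_i\hat g_j$ over the complement of $B_i\cup B_j$ gives $\hat\theta_{ij}\ge cL^{-28}e^{-2L}\vartheta_{ij}$. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 3 and 5, and drop the subscripts. Since $3\epsilon<\eta$, we have $\kappa L^{14}e^L\le CH$. By (10), (11) and Lemma 5,

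$$|\hat\sigma-\sigma|\le C\sqrt\kappa\,t\le CH\hat s,\qquad|\hat\sigma-\sigma|\le C(\hat s+\kappa\mu)\le C(\hat s+H\hat\mu).$$

These give the first inequality in (5) for large $\delta$.

By (11) and $g_i\le M_i$, we have $\hat s\le C\kappa t$ and $\hat\mu\le C\kappa\mu$. The last bound in (11) then gives $\hat s\le C\{t+\kappa^{3/2}\min(t,\mu)\}$. The second inequality in (5) follows from $\sqrt\kappa\le H$ and $t\le\sqrt R\,s$.

Under (5), every zero entry is discarded and every entry with $|\sigma_{ij}|>2\lambda_{ij}$ is retained. ∎

**Proof of Theorem 3.** Part (iii) follows from (10) and $t_{ij}\le\sqrt R\,s_{ij}$.

The positive assertion in (ii) is Theorem 2 with $\eta/2$ in place of $\eta$. For the negative assertion, apply Theorem 1 with

$$M=\sqrt m,\qquad a=\tfrac12m^{-1/2}\exp\{(1-\eta/2)\sqrt{8\kappa}\}.$$

The bound on $\kappa$ gives $a\le1/2$. Also $ma/M\to\infty$, and (3) holds because $(1+\eta)(1-\eta/2)^2\le1$. The correlated pair has $s_{ij}\le C\sqrt{\kappa/m}$. Hence $a/s_{ij}\ge\exp\{(1-\eta)\sqrt{8\kappa}\}$ for large $n$.

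For (i), suppose first that $\kappa$ is bounded. Replace $m$ by $\max(m,\lceil n/\log p\rceil)$, which enlarges the class, and apply Theorem 2.

If $\kappa$ is unbounded, pass to a subsequence on which $\kappa\to\infty$. Both $\log p$ and $n/\log p$ diverge, so we can choose $m'\le m$ with $m'\log p/n\to\infty$ slowly enough for (ii) to apply. For each fixed $\Lambda$, the resulting unrecoverable family eventually lies in $\mathcal G_{m'}(\Lambda)\subset\mathcal G_m(\Lambda)$. ∎

**Proof of Theorem 4.** Since $\kappa\ge1$, we have $ma\ge c_0\sqrt{n/\log p}\to\infty$. The negative assertion is Theorem 1 with $M=1$, for which $f_0\equiv1$.

For the positive assertion, apply Theorem 2 with $\eta/4$ in place of $\eta$. On $\Psi$ we have $\mu_{ij}=1/m$. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality give $\theta_{ij}\le2\langle f_if_j\rangle=2$. Moreover,

$$\kappa H\le C\exp\{(1+\eta/2)\sqrt{8\kappa}\}\le C(ma)^{(1+\eta/2)\sqrt{1-\eta}}=o(ma).$$

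The right side of (5) is thus at most $C\sqrt{\log p/n}+o(a)$. This is less than $a/2$ when $c_0$ is large. ∎

**Proof of Theorem 5.** Put $a=c_a\sqrt{\log p/n}$. Consider the pair $(X_t,X_tS_t)$, where the $X_t$ are i.i.d. $N(0,1)$ and independent of the signs $S_t\in\{-1,1\}$. Each coordinate is then i.i.d. $N(0,1)$. The product series has mean $ES_0$, variance $3-(ES_0)^2$, and autocovariance $\operatorname{Cov}(S_0,S_k)$ at lags $k\ne0$.

Under $\mathbb Q_1$, let the signs be i.i.d. with mean $a$. The pair has covariance $a$ and long-run variance $3-a^2$.

Under $\mathbb Q_0$, start from such signs and independently mark each time with probability $1-(1+a)^{-1/(m+1)}$. Let $I_t$ indicate that $[t-m,t]$ contains no mark, and reset $S_t$ to $-1$ when $I_t=0$. The pair is stationary and $m$-dependent. Since $EI_t=1/(1+a)$ and $E(S_t\mid I_t)=(1+a)I_t-1$, its covariance is zero. For $k\ne0$,

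$$\operatorname{Cov}(S_0,S_k)=(1+a)^2\operatorname{Cov}(I_0,I_k)\in[0,a].$$

Its long-run variance therefore lies in $[3,3+2ma]$, and $2ma\to8c_a^2$. For the laws of Lemma 1, all remaining long-run variances equal $1$ or $2$.

The interval $[1-m,n]$ contains no mark with probability

$$(1+a)^{-(n+m)/(m+1)}\ge e^{-2an/m}\ge p^{-1/2}.$$

Given this event, the sample has law $\mathbb Q_1$. Hence $\mathbb Q_1\le\sqrt p\,\mathbb Q_0$, and Lemma 1 applies. ∎

## References

Aurzada, F., Ibragimov, I. A., Lifshits, M. A. and van Zanten, J. H. (2008). Small deviations of smooth stationary Gaussian processes. arXiv:0803.4238.

Bartlett, M. S. (1935). Some aspects of the time-correlation problem in regard to tests of significance. *J. Roy. Statist. Soc.* 98.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

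Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* 41.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34.

Hannak, G., Jung, A. and Goertz, N. (2014). On the information-theoretic limits of graphical model selection for Gaussian time series. arXiv:1403.0740.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Krishna, M. and Krishnapur, M. (2016). Persistence probabilities in centered, stationary, Gaussian processes in discrete time. arXiv:1602.00098.

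Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. COLT*.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* 141.

Nehari, Z. (1957). On bounded bilinear forms. *Ann. of Math.* 65.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32.

Rivin, I. (2005). Symmetrized Chebyshev polynomials. *Proc. Amer. Math. Soc.* 133.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.* 47.

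Weber, M. J. G. (2011). On small deviations of stationary Gaussian processes and related analytic inequalities. arXiv:1104.2786.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
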